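# A Short Proof that Finding the Median of an Independent Markov Network is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Smith, Rouhani and Gogate showed that finding an assignment of median probability is NP-hard in Markov networks without edges. We give a two-step proof that uses only integer arithmetic. From an instance of number partitioning, we build a network in which the second digit of each assignment's weight, in a suitable base, is its subset sum. Sorting by probability therefore sorts the subset sums, and the middle of that list is an optimal partition. The proof covers potentials given as explicit tables as well as potentials given by their logarithms.

## 1 Introduction

We revisit the **r-th order statistics** query for probabilistic graphical models, which asks for the assignment in position $r$ when all assignments are sorted by probability. If the variables are independent, the first and last assignments can be found one variable at a time. The main theorem of Smith *et al.* [2017] says that finding the middle one is nevertheless NP-hard.

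Their proof, the only one we know of, reduces from partitioning integers $s_1,\dots,s_n$ and uses the probabilities $e^{s_i}/(1+e^{s_i})$. It shows that the probabilities of complementary assignments have a constant product $\mu$. It then locates the median relative to $\sqrt{\mu}$, with a separate case for ties, and recovers the partitioning objective through a chain of log-odds identities.

That reduction takes polynomial time when potentials are specified in the log domain. Explicit tables need a further argument, because the entries are irrational, and any fraction within a constant factor of $1/(1+e^{s_i})$ has $\Omega(s_i)$ bits. Two remedies have been used for this obstacle in other problems. One is to rescale, round and bound the error [de Campos, 2010]. The other, taken by Pferschy *et al.* [2019], is to start from a separate hardness theorem for multiplicative partitioning [Ng *et al.*, 2010]. We need neither.

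Several neighboring problems are also hard. Selection at a rank given in the input has been studied for Bayesian networks [Kwisthout, 2008] and for subset sums [Johnson and Kashdan, 1978; Haase and Kiefer, 2016]. Counting the assignments of a given probability in a product distribution is #P-hard [Bhattacharyya *et al.*, 2023]. We use none of these results.

Our contribution is a shorter proof based on the integer potentials $N$ and $N+s_i$. It has no exponentials, normalization, product identity, error estimate or case analysis. From Smith *et al.* [2017] we keep the choice of number partitioning, with one variable per integer, and the pairing of assignments with their complements. We apply the pairing to subset sums, where it is folklore (see, e.g., [AtCoder, 2018]). Reading the coefficients of a polynomial from the digits of its value at a large integer is the classical Kronecker substitution [von zur Gathen and Gerhard, 2013].

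## 2 Preliminaries and Notation

An *independent Markov network* has only univariate potentials. For hardness, it suffices to consider Boolean variables $X_1,\dots,X_n$, $n\ge 1$, with one positive potential $\phi_i$ for each $X_i$. An assignment $\omega=(\omega_1,\dots,\omega_n)\in\{0,1\}^n$ has *weight*

$$w(\omega)=\prod_{i=1}^n\phi_i(\omega_i),$$

and its probability is proportional to its weight. Its complement $\overline{\omega}$ has coordinates $1-\omega_i$.

### 2.1 The Median Query

**Definition.** A *median assignment* is one that occupies position $2^{n-1}$ when the $2^n$ assignments are listed by non-decreasing probability, with ties broken arbitrarily.

### 2.2 Number Partitioning

Given positive integers $s_1,\dots,s_n$ in binary, write $T=\sum_i s_i$ and $s(\omega)=\sum_i s_i\omega_i$. Deciding whether some $\omega$ has $s(\omega)=T/2$ is NP-complete [Karp, 1972; Garey and Johnson, 1979]. This is the only result we assume, and the original proof assumes it too.

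## 3 Computational Complexity of the Median in Independent Markov Networks

**Theorem 1** [Smith *et al.*, 2017]. *It is NP-hard to compute a median assignment of an independent Markov network.*

*Proof.* Given $s_1,\dots,s_n$, let $N=\prod_i(1+s_i)$ and construct, in polynomial time, the network with potentials

$$\phi_i(0)=N,\qquad \phi_i(1)=N+s_i. \tag{1}$$

*Step 1: sorting by probability sorts the subset sums.* Multiplying out gives

$$w(\omega)=\prod_{i=1}^n(N+s_i\omega_i)=N^n+c_1N^{n-1}+\dots+c_n, \tag{2}$$

where $c_k$ is the $k$-th elementary symmetric polynomial in $s_1\omega_1,\dots,s_n\omega_n$. In particular, $c_1=s(\omega)$. The $c_k$ are non-negative integers less than $N$, since

$$1+c_1+\dots+c_n=\prod_{i=1}^n(1+s_i\omega_i)\le N.$$

So the base-$N$ digits of $w(\omega)$ are $1,\,s(\omega),\,c_2,\dots,c_n$. All weights have the same length and the same first digit. Hence any list sorted by weight is also sorted by the second digit, $s(\omega)$.

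*Step 2: the middle sum is closest to $T/2$.* Since $s(\overline{\omega})=T-s(\omega)$, the sorted list of all $2^n$ subset sums is symmetric about $T/2$. Thus $T/2$ is the midpoint of its two middle entries, and no entry is closer to $T/2$ than they are.

Every median assignment $\omega_{med}$ therefore minimizes $|s(\omega)-T/2|$. Testing whether $s(\omega_{med})=T/2$ decides number partitioning. □

**Example.** Any larger base works equally well. Table 1 takes $(s_1,s_2,s_3)=(1,2,3)$ and $N=100$, so that the digits can be read in decimal.

| Position | $\omega$ | Product | Weight | $s(\omega)$ |
|---|---|---|---|---|
| 1 | 000 | 100·100·100 | 1 **00** 00 00 | 0 |
| 2 | 100 | 101·100·100 | 1 **01** 00 00 | 1 |
| 3 | 010 | 100·102·100 | 1 **02** 00 00 | 2 |
| 4 (median) | 001 | 100·100·103 | 1 **03** 00 00 | 3 |
| 5 | 110 | 101·102·100 | 1 **03** 02 00 | 3 |
| 6 | 101 | 101·100·103 | 1 **04** 03 00 | 4 |
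| 7 | 011 | 100·102·103 | 1 **05** 06 00 | 5 |
| 8 | 111 | 101·102·103 | 1 **06** 11 06 | 6 |

Table 1: The median assignment separates $\{3\}$ from $\{1,2\}$.

The two remarks below show that the result does not depend on our conventions.

**Remark 1 (representation).** If potentials must be normalized, divide both entries in Eq. (1) by $2N+s_i$. This gives fractions of polynomial length and leaves the distribution unchanged.

If potentials are specified by their logarithms, take $\log\phi_i(0)=0$ and $\log\phi_i(1)=s_i$. Up to normalization, this is the network of Smith *et al.* [2017]. Here $\log w(\omega)=s(\omega)$, so Step 1 is immediate and Step 2 is the whole proof.

**Remark 2 (ties).** Smith *et al.* [2017] define the rank of $\omega$ as the number of assignments that are at most as probable as $\omega$. With ties, rank exactly $2^{n-1}$ need not occur. However, hardness persists for networks with no ties, where the median is the unique assignment of that rank.

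To see this, build the network from the integers $2^ns_i+2^{i-1}$ in place of $s_i$. The second digit of $w(\omega)$ becomes

$$2^ns(\omega)+\sum_{i=1}^n2^{i-1}\omega_i .$$

The last sum lies in $[0,2^n)$ and determines $\omega$. So all weights are distinct, sorting by weight still sorts by $s(\omega)$, and Step 2 applies unchanged.

## 4 Conclusion

The hardness of the median query follows from two elementary facts: products of integers close to $N$ are ordered by their sums, and subset sums are symmetric about half the total. One median query, on an edgeless network with explicit integer tables, returns an optimal partition. Since the median is the case $r=2^{n-1}$, the r-th order statistics query is NP-hard on these networks as well.

## References

[AtCoder, 2018] Median Sum. AtCoder Grand Contest 020, Problem C, 2018.

[Bhattacharyya *et al.*, 2023] Arnab Bhattacharyya, Sutanu Gayen, Kuldeep S. Meel, Dimitrios Myrisiotis, A. Pavan, and N. V. Vinodchandran. On approximating total variation distance. In *IJCAI*, 2023. arXiv:2206.07209.

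[de Campos, 2010] Cassio P. de Campos. New results for the MAP problem in Bayesian networks. arXiv:1007.3884, 2010.

[Garey and Johnson, 1979] Michael R. Garey and David S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

[Haase and Kiefer, 2016] Christoph Haase and Stefan Kiefer. The complexity of the Kth largest subset problem and related problems. *Information Processing Letters*, 116(2):111–115, 2016.

[Johnson and Kashdan, 1978] Donald B. Johnson and Samuel D. Kashdan. Lower bounds for selection in X+Y and other multisets. *Journal of the ACM*, 25(4):556–570, 1978.

[Karp, 1972] Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[Kwisthout, 2008] Johan Kwisthout. Complexity results for enumerating MPE and Partial MAP. In *European Workshop on Probabilistic Graphical Models*, 2008.

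[Ng *et al.*, 2010] C. T. Ng, M. S. Barketau, T. C. E. Cheng, and M. Y. Kovalyov. "Product Partition" and related problems of scheduling and systems reliability: Computational complexity and approximation. *European Journal of Operational Research*, 207(2):601–604, 2010.

[Pferschy *et al.*, 2019] Ulrich Pferschy, Joachim Schauer, and Clemens Thielen. The product knapsack problem: Approximation and complexity. arXiv:1901.00695, 2019.

[Smith *et al.*, 2017] David Smith, Sara Rouhani, and Vibhav Gogate. Order statistics for probabilistic graphical models. In *IJCAI*, pages 4625–4631, 2017.

[von zur Gathen and Gerhard, 2013] Joachim von zur Gathen and Jürgen Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.
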